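\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amssymb,amsthm,mathtools,booktabs}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\def\law{\mathcal L}
\def\E{\mathbb E}
\def\TV{\mathrm{TV}}
\def\NP{\mathsf{NP}}
\def\RP{\mathsf{RP}}
\def\one{\mathbf 1}
\DeclareMathOperator{\atanh}{atanh}
\DeclareMathOperator{\Var}{Var}

\title{The statistical price of computationally efficient goodness-of-fit tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Stein test can check an intractable model after a single fit, with no normalizing constant and no simulation. We determine how much power such efficiency must cost in high dimension. The composite null is that $d$ binary variables follow some Ising model on a given graph, and the alternatives are the bounded-degree Ising models separated from it in total variation. A likelihood ratio test needs $O(d\log d)$ observations, and a one-fit Stein test needs $O(d^2\log d)$. We prove that beyond the tree uniqueness threshold, no polynomial-time test has nontrivial worst-case power with $d^{2-\eta}$ observations, for any $\eta>0$, unless $\NP=\RP$. Below the threshold the Stein test needs only $O(d\log d)$ observations. It therefore has the optimal exponent among efficient tests on both sides. The quadratic gap already occurs for one fixed classical null, the nearest-neighbour model on the cubic lattice, where the data are the only input. For this problem the gap is equivalent to $\NP\ne\RP$.
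\end{abstract}

\noindent{\small\textbf{Keywords:} Composite hypothesis, Computational--statistical gap, Goodness-of-fit test, Intractable model, Stein discrepancy.}

\section{Introduction}

Let $X_1,\ldots,X_n$ be independent observations of a $d$-dimensional vector with law $\law_\theta$. An analyst proposes a graph $G$ of interactions and wants to know whether any model supported on $G$ describes the data. Write $\Theta(G)$ for the parameters of these models. We study the problem
\begin{equation}\label{eq:problem}
H_0:\theta\in\Theta(G)\quad\text{versus}\quad
H_1:\inf_{\theta'\in\Theta(G)}\TV(\law_\theta,\law_{\theta'})\ge\varepsilon .
\end{equation}
The likelihood of a graphical model is usually intractable. Huang and Niu (2025) showed that a composite null can nevertheless be tested with one model fit and no model sampling, using a kernelized Stein discrepancy (KSD). In fixed dimension their test has the same local power as its parametric-bootstrap version. They apply it to edge-support nulls like~\eqref{eq:problem}, and they list discrete graphical models and high-dimensional nulls as open directions.

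Their work raises a basic question. Does avoiding the likelihood lose power, and if so, could another efficient test recover it? We answer this question for Ising models.

\subsection{What efficiency may cost in intractable models}

\paragraph{Unvisited modes.} A Stein statistic inspects the model near the observations. A fitted model may look right there while placing most of its mass in a mode that the data never visit. Only a global quantity, such as the normalizing constant, reveals this directly.

\paragraph{Why this does not settle the question.} A weakness of one statistic says little about other tests. Hardness of computing the likelihood is also inconclusive, since bounded-degree Ising models can be learned, and hence tested, in polynomial time. Any obstruction must concern the exponent of the sample size.

\paragraph{Challenges with a composite null.} The null in~\eqref{eq:problem} has order $d$ free parameters, and changing them very slightly can remove an unvisited mode. A hard alternative must stay far from all these nearby null models. Moreover, when $G$ is a fixed lattice, the statement of the problem has no room for a hard computational instance. That instance must be carried by the data.

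\subsection{Our contributions}

\begin{enumerate}
\item \textbf{A tight gap for a fixed composite null:} Consider the auto-logistic model of Besag (1974) on the cubic lattice, with site-dependent parameters and sufficiently strong couplings allowed. The statistical sample complexity of~\eqref{eq:problem} is $d^{1+o(1)}$. We prove that polynomial-time tests need exponent two unless $\NP=\RP$ (Theorem~\ref{thm:lattice}). No average-case or cryptographic conjecture is used.
\item \textbf{A sharp threshold:} For null graphs of maximum degree $D$ and couplings bounded by $\beta$, the same gap occurs when $(D-1)\tanh\beta>1$ (Theorem~\ref{thm:tree}). It is absent when $(D-1)\tanh\beta<1$.
\item \textbf{Optimality of the Stein approach:} Unless $\NP=\RP$, a single Stein test with a closed-form fit attains the optimal efficient exponent in both regimes (Theorem~\ref{thm:stein}). The assumption is necessary: if $\NP=\RP$, the gap disappears (Theorem~\ref{thm:lr}).
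\end{enumerate}
The computational lower bounds are the main contribution. The matching upper bounds use standard tools.

\subsection{Related work}

\paragraph{Stein tests.} KSD tests were introduced by Liu et al.\ (2016) and Chwialkowski et al.\ (2016). Yang et al.\ (2018) treat discrete models, and Schrab et al.\ (2022) aggregate over kernels. Composite nulls are studied by Key et al.\ (2025), Br\"uck et al.\ (2025) and Huang and Niu (2025). The insensitivity of score-based methods to separated modes is documented by Wenliang and Kanagawa (2020) and Koehler et al.\ (2023). Those results concern particular methods, whereas ours cover every polynomial-time test.

\paragraph{Testing Ising models.} Daskalakis et al.\ (2019) test a point null whose correlations are supplied as input. They also prove an $\Omega(d)$ statistical lower bound using random matchings, a device we borrow. Bez\'akov\'a et al.\ (2019) rule out polynomial-time tests of a point null when degree times coupling strength is $\omega(\log d)$, a regime where structure learning itself needs superpolynomially many samples. We adopt their idea of a null model with one known mode and a second mode whose existence is $\NP$-hard to decide. Blanca et al.\ (2022) find a computational transition at the uniqueness threshold for point nulls with conditional sampling oracles. They note that the alternative in their reduction cannot be an Ising model. We treat composite nulls and Ising alternatives, at constant degree and temperature, and identify the exact exponent. Risteski and Vuong (2026) study a computational transition for the different task of learning to sample.

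\paragraph{Computational--statistical gaps.} Gaps in testing are usually derived from average-case conjectures such as planted clique (Berthet and Rigollet, 2013). Worst-case assumptions have been used for sparse regression with specially built designs (Zhang et al., 2014) and for specially built concept classes (Blanc et al., 2025).

\subsection{Organization of the paper and notation}

Section~\ref{sec:tests} defines the problem and analyzes two tests. Section~\ref{sec:lower} states the lower bounds, and Section~\ref{sec:discussion} discusses limitations. The proofs are in the Appendix.

\paragraph{Notation.} We write $[d]=\{1,\ldots,d\}$, $\hat\law_n$ for the empirical law and $\one$ for the all-ones vector. A \emph{sign} is a variable with values in $\{\pm1\}$. \emph{Tilting} a law by a positive function means multiplying by it and renormalizing. Positive constants $c,C$ may change between lines and, unless stated otherwise, depend only on the bounds $\Delta,\beta$ introduced below. Algorithms evaluate elementary functions to polynomially many bits, and we omit the resulting negligible errors.

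\section{Testing framework and two benchmark tests}\label{sec:tests}

\subsection{Preliminaries: Ising models and sample exponents}

For $x\in\{\pm1\}^d$, let $T(x)=((x_i)_i,(x_ix_j)_{i<j})$. A parameter $\theta=(h,J)$ consists of fields $h_i$ and couplings $J_{ij}=J_{ji}$, and defines
\[
\law_\theta(x)=\exp\langle\theta,T(x)\rangle/Z(\theta).
\]
Fix an integer $\Delta\ge3$ and rationals $\beta>0$ and $\varepsilon\in(0,1/2)$. Let $\Theta_d$ contain the parameters with $\|\theta\|_\infty\le\beta$ whose nonzero couplings form a graph of maximum degree at most $\Delta$. The null graph $G$ always has maximum degree at most $\Delta$, and $\Theta(G)\subseteq\Theta_d$ contains the parameters whose couplings vanish off $G$. In~\eqref{eq:problem} we assume $\theta\in\Theta_d$. The graph of an alternative is unknown.

\begin{definition}[Sample exponents]
Fix a family of null graphs. A test has \emph{nontrivial power} with $n(d)$ observations if there are constants $\alpha<\alpha'$ such that, for all sufficiently large graphs in the family, it rejects with probability at most $\alpha$ throughout $H_0$ and at least $\alpha'$ throughout $H_1$. It is \emph{efficient} if it is a randomized polynomial-time algorithm with input $G$ and the sample. The \emph{statistical exponent} is the infimum of those $a$ for which some test has nontrivial power with $\lfloor d^a\rfloor$ observations. The \emph{efficient exponent} is the same infimum over efficient tests.
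\end{definition}

\subsection{A one-fit Stein test}

Let $b_{\theta,i}(x)=h_i+\sum_{j\ne i}J_{ij}x_j$. Under $\law_\theta$, the conditional mean of $x_i$ given the other spins is $\tanh b_{\theta,i}(x)$. With the convention $x_0=1$, the Stein features
\[
\xi_{ij}(x;\theta)=\bigl(x_i-\tanh b_{\theta,i}(x)\bigr)x_j,
\qquad i\in[d],\quad j\in\{0,\ldots,d\}\setminus\{i\},
\]
therefore have mean zero. The squared empirical mean of each feature is a discrete KSD statistic with a rank-one kernel. Algorithm~\ref{alg:stein} aggregates these statistics by their maximum. Put $\gamma_n=\sqrt{\log(d/\alpha)/n}$, where $d\ge2$ and $\alpha\in(0,1/2)$.

\begin{algorithm}[ht]
\caption{\bf One-fit Stein test}\label{alg:stein}
\KwIn{Graph $G$, data $X_1,\ldots,X_n$, level $\alpha$.}
For each vertex $i$ and each pattern $y$ of its neighbours in $G$, let $N_i^\pm(y)$ count the observations with that pattern and $x_i=\pm1$. Set $\hat b_i(y)=\frac12\log\frac{1+N_i^+(y)}{1+N_i^-(y)}$\;
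Let $\hat h_i$ be the average of $\hat b_i(y)$ over all patterns. For each edge $ij$ with $i<j$, let $\hat J_{ij}$ be the average of $y_j\hat b_i(y)$. Clip to $[-\beta,\beta]$ to obtain $\hat\theta_n\in\Theta(G)$\;
Compute $S_n=\max_{i,j}|\E_{\hat\law_n}\xi_{ij}(\cdot\,;\hat\theta_n)|$\;
\KwOut{Reject if $S_n>C_1\gamma_n$.}
\end{algorithm}

\begin{theorem}[Level and power of the Stein test]\label{thm:stein}
For a suitable $C_1=C_1(\Delta,\beta)$, Algorithm~\ref{alg:stein} has level $\alpha$ for every $n$. Its power is at least $1-\alpha$ throughout $H_1$ in either of the following cases:
\begin{enumerate}
\item[(a)] $n\ge Cd^2\varepsilon^{-2}\log(d/\alpha)$.
\item[(b)] $n\ge Cd\,\varepsilon^{-2}\log(d/\alpha)$, and $G$ has maximum degree at most $D$, where $2\le D\le\Delta$ and $(D-1)\tanh\beta<1$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:stein}. Part (b) covers a ring null at every $\beta$.

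\subsection{An alternative route: the likelihood ratio}

With access to $Z(\theta)$, the rate in part (b) holds for every null graph.

\begin{theorem}[Statistical sample complexity]\label{thm:lr}
The following statements hold for every null graph $G$.
\begin{enumerate}
\item[(a)] If $n\ge Cd\,\varepsilon^{-2}\log(d/\alpha)$, there is a test with level $\alpha$ and power at least $1-\alpha$ throughout $H_1$. If $\NP=\RP$, the test can be taken to be efficient.
\item[(b)] For large $d$, every level-$\alpha$ test has power at most $\alpha+C(\Delta,\beta,\varepsilon)\sqrt{n/d}$ at some point of $H_1$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lr}.

\section{Power analysis of all efficient tests}\label{sec:lower}

Our main results show that the factor $d$ between Theorems~\ref{thm:stein}(a) and~\ref{thm:lr}(a) cannot be recovered efficiently. Let $\beta_2=\frac12\log(1+\sqrt2)$, the critical coupling of the planar Ising model.

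\begin{theorem}[Lower bound for the lattice null]\label{thm:lattice}
Let $\Delta\ge6$, $\beta>\beta_2$ and $\eta>0$. Let $G$ be the nearest-neighbour graph on $[\ell]^3$, so that $d=\ell^3$. Unless $\NP=\RP$, no efficient test of~\eqref{eq:problem} has nontrivial power with at most $d^{2-\eta}$ observations.
\end{theorem}

\begin{theorem}[Lower bound beyond the uniqueness threshold]\label{thm:tree}
Let $3\le D\le\Delta$, $(D-1)\tanh\beta>1$ and $\eta>0$. Consider the family of null graphs of maximum degree at most $D$. Unless $\NP=\RP$, no efficient test of~\eqref{eq:problem} has nontrivial power with at most $d^{2-\eta}$ observations.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:lower}. Combining them with Section~\ref{sec:tests} determines the exponents.

\begin{corollary}[The price of efficiency]\label{cor:price}
The sample exponents are as follows.
\begin{center}\upshape\small
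\begin{tabular}{llccc}
\toprule
& & & \multicolumn{2}{c}{Efficient}\\
Null graphs & Regime & Statistical & $\NP\ne\RP$ & $\NP=\RP$\\
\midrule
Degree at most $D$ & $(D-1)\tanh\beta<1$ & 1 & 1 & 1\\
Degree at most $D$ & $(D-1)\tanh\beta>1$ & 1 & 2 & 1\\
Cubic lattice & $\beta>\beta_2$ & 1 & 2 & 1\\
\bottomrule
\end{tabular}
\end{center}
If $\NP\ne\RP$, Algorithm~\ref{alg:stein} attains the efficient exponent in every row.
\end{corollary}

\begin{remark}[Why the exponent is two]
We build a null model with a visible mode that can be sampled. A hidden mode dominates it exactly when a given $\NP$-hard instance has answer yes. The alternative adds about $d$ randomly placed couplings of size $\tau$, slightly larger than $1/d$. Together they lower the log-weight of the hidden mode by about $\tau d$, which removes it. Inside the visible mode they cannot be detected until $n$ is of order $\tau^{-2}\approx d^2$. With fewer observations, samples from the visible mode look like null data if the answer is no, and like alternative data if it is yes.
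\end{remark}

\begin{remark}[Why the nuisance parameters cannot remove the mode]
The two modes differ by flipping whole blocks of spins. This preserves every interaction inside a block, and a global flip symmetry cancels the effect of the fields. Only the few couplings between blocks can favour one mode. The data constrain these couplings in Euclidean norm, and the gap in the PCP theorem exceeds what the remaining freedom can achieve.
\end{remark}

\section{Discussion and extensions}\label{sec:discussion}

Avoiding the likelihood can square the sample size needed to check a graphical model. In the worst case this loss is shared by all efficient tests, so any polynomial amount of refitting, Markov chain simulation or kernel learning leaves the exponent of the one-fit Stein test unimproved.

\paragraph{Remaining regimes.} We do not treat the critical case $(D-1)\tanh\beta=1$. For the cubic lattice, the range $\atanh(1/5)\le\beta\le\beta_2$ is open. Our construction uses the third dimension for crossings and does not cover the square lattice. The lower bounds keep $\varepsilon$ fixed.

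\paragraph{Continuous models and calibration.} Our results concern binary variables. An extension to continuous pairwise models would need analogues of the layouts and the sampler in Appendix~\ref{app:lower}. Algorithm~\ref{alg:stein} uses a conservative threshold. An influence-adjusted bootstrap in the manner of Huang and Niu (2025) may improve its constants.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Arora, S., Lund, C., Motwani, R., Sudan, M. and Szegedy, M. (1998). Proof verification and the hardness of approximation problems. \emph{J. ACM} 45.

Berthet, Q. and Rigollet, P. (2013). Complexity theoretic lower bounds for sparse principal component detection. \emph{COLT}.

Besag, J. (1974). Spatial interaction and the statistical analysis of lattice systems. \emph{J. R. Stat. Soc. B} 36.

Bez\'akov\'a, I., Blanca, A., Chen, Z., \v Stefankovi\v c, D. and Vigoda, E. (2019). Lower bounds for testing graphical models: colorings and antiferromagnetic Ising models. arXiv:1901.07361.

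Blanc, G., Koch, C., Strassle, C. and Tan, L.-Y. (2025). Computational-statistical tradeoffs from NP-hardness. arXiv:2507.13222.

Blanca, A., Chen, Z., \v Stefankovi\v c, D. and Vigoda, E. (2022). Complexity of high-dimensional identity testing with coordinate conditional sampling. arXiv:2207.09102.

Br\"uck, F., Reimoser, V. and Baier, F. (2025). Composite goodness-of-fit test with the kernel Stein discrepancy and a bootstrap for degenerate U-statistics with estimated parameters. Preprint.

Chwialkowski, K., Strathmann, H. and Gretton, A. (2016). A kernel test of goodness of fit. \emph{ICML}.

Daskalakis, C., Dikkala, N. and Kamath, G. (2019). Testing Ising models. arXiv:1612.03147.

Duminil-Copin, H., Raoufi, A. and Tassion, V. (2019). Sharp phase transition for random-cluster and Potts models via decision trees. \emph{Ann. of Math.} 189.

Galanis, A., \v Stefankovi\v c, D. and Vigoda, E. (2016). Inapproximability of the partition function for the antiferromagnetic Ising and hard-core models. \emph{Combin. Probab. Comput.} 25.

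Grimmett, G. (2006). \emph{The Random-Cluster Model}. Springer.

Huang, Z. and Niu, Z. (2025). Computationally efficient goodness-of-fit tests through kernelized Stein discrepancy. arXiv:2512.20007.

Jerrum, M. and Sinclair, A. (1993). Polynomial-time approximation algorithms for the Ising model. \emph{SIAM J. Comput.} 22.

Key, O., Gretton, A., Briol, F.-X. and Fernandez, T. (2025). Composite goodness-of-fit tests with kernels. \emph{J. Mach. Learn. Res.} 26.

Ko, K.-I. (1982). Some observations on the probabilistic algorithms and NP-hard problems. \emph{Inform. Process. Lett.} 14.

Koehler, F., Heckett, A. and Risteski, A. (2023). Statistical efficiency of score matching: the view from isoperimetry. \emph{ICLR}.

Liu, Q., Lee, J. and Jordan, M. (2016). A kernelized Stein discrepancy for goodness-of-fit tests. \emph{ICML}.

Papadimitriou, C. and Yannakakis, M. (1991). Optimization, approximation, and complexity classes. \emph{J. Comput. System Sci.} 43.

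Randall, D. and Wilson, D. (1999). Sampling spin configurations of an Ising system. \emph{SODA}.

Risteski, A. and Vuong, T.-D. (2026). A computational phase transition for learning-to-sample from Ising models. arXiv:2605.24752.

Schrab, A., Guedj, B. and Gretton, A. (2022). KSD aggregated goodness-of-fit test. \emph{NeurIPS}.

Sly, A. (2010). Computational transition at the uniqueness threshold. \emph{FOCS}.

Stockmeyer, L. (1983). The complexity of approximate counting. \emph{STOC}.

Weitz, D. (2006). Counting independent sets up to the tree threshold. \emph{STOC}.

Wenliang, L. K. and Kanagawa, H. (2020). Blindness of score-based methods to isolated components and mixing proportions. arXiv:2008.10087.

Yang, J., Liu, Q., Rao, V. and Neville, J. (2018). Goodness-of-fit testing for discrete distributions via Stein discrepancy. \emph{ICML}.

Zhang, Y., Wainwright, M. and Jordan, M. (2014). Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. \emph{COLT}.
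\par}

\appendix

\section{Proofs of results in Section~\ref{sec:tests}}

Each lemma is stated where it is first needed and proved in Appendix~\ref{app:lemmas}.

\subsection{Proof of Theorem~\ref{thm:stein}}\label{app:stein}

\paragraph{Step 1: The Stein features identify the parameter.} We claim that for $\theta,\theta'\in\Theta_d$,
\begin{equation}\label{eq:ident}
c\|\theta-\theta'\|_\infty\le\max_{i,j}|\E_\theta\xi_{ij}(\cdot\,;\theta')|\le C\|\theta-\theta'\|_\infty .
\end{equation}
Fix $i$, and write $b=b_{\theta,i}$, $b'=b_{\theta',i}$ and $b-b'=\sum_jv_jx_j$. At most $2\Delta+1$ of the $v_j$ are nonzero. We have $\E_\theta\xi_{ij}(\cdot\,;\theta')=\E_\theta[(\tanh b-\tanh b')x_j]$, which gives the upper bound.

Since $|b|,|b'|\le(\Delta+1)\beta$,
\[
\sum_jv_j\E_\theta\xi_{ij}(\cdot\,;\theta')=\E_\theta[(\tanh b-\tanh b')(b-b')]\ge c\,\E_\theta(b-b')^2 .
\]
All single-spin conditional probabilities are bounded below, so every pattern of at most $2\Delta$ spins has probability at least $c$. One pattern makes $|b-b'|=\|v\|_1$. The right side is thus at least $c\|v\|_1^2$, and dividing by $\|v\|_1$ gives the lower bound.

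\paragraph{Step 2: Level and localization.} Let $\mathcal E$ be the event that every pattern of at most $\Delta+2$ spins has empirical frequency within $C\gamma_n$ of its probability. Hoeffding's inequality and a union bound give $\mathbb P(\mathcal E)\ge1-\alpha$. For $\theta'\in\Theta(G)$, the function $\xi_{ij}(\cdot\,;\theta')$ is bounded by $2$ and involves at most $\Delta+2$ spins. On $\mathcal E$, its empirical and true means therefore differ by at most $C\gamma_n$, uniformly in $i,j,\theta'$.

Under $H_0$, the population half log-odds for a neighbour pattern $y$ equal $h_i+\sum_jJ_{ij}y_j$. The pattern probabilities are bounded below, so $\|\hat\theta_n-\theta\|_\infty\le C\gamma_n$ on $\mathcal E$. (If $\gamma_n$ is not small, clipping gives this bound.) By~\eqref{eq:ident}, the test accepts on $\mathcal E$ when $C_1$ is large. Conversely, for any $\theta\in\Theta_d$, Eqn.~\eqref{eq:ident} shows that
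\begin{equation}\label{eq:local}
\|\theta-\hat\theta_n\|_\infty\le C_2\gamma_n\quad\text{if $\mathcal E$ holds and the test accepts.}
\end{equation}

\paragraph{Step 3: From parameters to total variation.} Suppose that the bound in~\eqref{eq:local} holds, and let $\delta=\theta-\hat\theta_n$. This vector has at most $(\Delta+1)d$ nonzero entries. Differentiating the probabilities along the segment from $\hat\theta_n$ to $\theta$ gives
\begin{equation}\label{eq:path}
\TV(\law_\theta,\law_{\hat\theta_n})\le\frac12\int_0^1\sqrt{\Var_{\hat\theta_n+u\delta}\langle\delta,T\rangle}\,\mathrm du .
\end{equation}
The right side is at most $\|\delta\|_1\le Cd\gamma_n$. In case (a) this is below $\varepsilon$, so the test cannot accept on $\mathcal E$ under $H_1$. For case (b) we use the following bound.

\begin{lemma}[Variance below the threshold]\label{lem:var}
Let $G$ be as in Theorem~\ref{thm:stein}(b). There are $c,C>0$ with the following property. Add at most $\Delta$ further edges at each vertex. Let $\vartheta$ have couplings bounded by $\beta$ on $G$, bounded by $c$ on the added edges, and zero elsewhere. Then $\Var_\vartheta\langle\delta,T\rangle\le Cd\|\delta\|_\infty^2$ for every $\delta$ supported on the vertices and edges of the enlarged graph.
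\end{lemma}

Along the segment, all couplings off $G$ are bounded by $C_2\gamma_n$, so the lemma applies. Then~\eqref{eq:path} is at most $C\sqrt d\,\gamma_n<\varepsilon$. \qed

\subsection{Proof of Theorem~\ref{thm:lr}}\label{app:lr}

\paragraph{Part (a).} Reject if Algorithm~\ref{alg:stein} rejects. Otherwise let $\mathcal C$ be the $\ell_1$ ball of radius $(\Delta+1)C_2d\gamma_n$ around $\hat\theta_n$, with no sparsity constraint. Define
\[
M_n(\vartheta)=\langle\vartheta,\E_{\hat\law_n}T\rangle-\log Z(\vartheta),\qquad
\Lambda_n=\max_{\mathcal C}M_n-\max_{\mathcal C\cap\Theta(G)}M_n,
\]
and reject if $\Lambda_n>\varepsilon^2$. Suppose that $\mathcal E$ holds and this second stage is reached. Then $\theta\in\mathcal C$ by~\eqref{eq:local}, and every $\vartheta\in\mathcal C$ satisfies
\[
|M_n(\theta)-M_n(\vartheta)-\mathrm{KL}(\law_\theta\|\law_\vartheta)|
=|\langle\theta-\vartheta,\E_{\hat\law_n}T-\E_\theta T\rangle|\le Cd\gamma_n^2\le\varepsilon^2/2 .
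\]
Under $H_0$ this gives $\Lambda_n\le\varepsilon^2/2$. Under $H_1$, Pinsker's inequality gives $\Lambda_n\ge3\varepsilon^2/2$.

It suffices to compute $\Lambda_n$ within $\varepsilon^2/4$. With an $\NP$ oracle, a sum of efficiently computable nonnegative weights over $\{\pm1\}^d$ can be approximated to any inverse-polynomial relative error in randomized polynomial time (Stockmeyer, 1983). If $\NP=\RP$, the oracle can be simulated. We then obtain $M_n$ and $\nabla M_n=\E_{\hat\law_n}T-\E_\vartheta T$ to inverse-polynomial accuracy. The function $M_n$ is concave with gradient entries bounded by $2$, so the projected gradient method approximates both maxima in polynomial time. Replacing $\alpha$ by $\alpha/2$ absorbs the failure probability.

\paragraph{Part (b).} The next two lemmas are also used in Appendix~\ref{app:lower}.

\begin{lemma}[Separation]\label{lem:sep}
For $\theta=(h,J)$ and $\theta'=(h',J')$ in $\Theta_d$, we have $\TV(\law_\theta,\law_{\theta'})\ge1-\exp(-c\|J-J'\|_2^2)$.
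\end{lemma}

\begin{lemma}[Random matchings are hard to detect]\label{lem:match}
Let $N$ be even, and let $Q$ be the law of i.i.d.\ variables $\omega_1,\ldots,\omega_{2N}$. Suppose $z_i=z(\omega_i)$ has mean zero and $|z_i|\le2$. Let $\pi$ be a uniformly random matching with $N/2$ edges between $[N]$ and $[2N]\setminus[N]$. Let $Q_\pi$ be $Q$ tilted by $\exp(-\tau\sum_{ij\in\pi}z_iz_j)$, where $\tau>0$. If $n\tau^2\le1$, then
\[
\TV\bigl(\E_\pi Q_\pi^{\otimes n},Q^{\otimes n}\bigr)\le C\tau\sqrt n\,(1+\tau\sqrt N).
\]
\end{lemma}

Choose an independent set of $G$ with $2N\ge cd$ vertices. Apply Lemma~\ref{lem:match} to its spins under $\theta=0$, with $z_i=x_i$ and $\tau=K\sqrt{2/N}$. The added couplings lie off $G$ and have Euclidean norm $K$. By Lemma~\ref{lem:sep}, every resulting model lies in $H_1$ if $K=K(\Delta,\beta,\varepsilon)$ is large. The average power over $\pi$ is at most $\alpha+C K^2\sqrt{n/d}$. This bound is trivial when $n\tau^2>1$. \qed

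\section{Proofs of Theorems~\ref{thm:lattice} and~\ref{thm:tree}}\label{app:lower}

Suppose an efficient test has nontrivial power, with constants $\alpha<\alpha'$, using $n\le d^{2-\eta}$ observations. We may assume $\eta\le1$. We use the test to solve the following problem.

\begin{lemma}[A hard problem with a known candidate]\label{lem:hard}
There is $\zeta>0$ for which the following promise problem is $\NP$-hard. The input is a list of $L$ terms defining
\[
U(s)=\sum_{e=1}^L\sigma_es_{a_e}s_{b_e},\qquad s\in\{\pm1\}^q,\quad \sigma_e\in\{\pm1\},\quad a_e\ne b_e .
\]
Every variable occurs, so $q\le2L$. It is promised that $U(s)\le U(\one)-1$ whenever $s\ne\pm\one$ and $s_1=s_2$. The task is to distinguish the cases
\begin{itemize}
\item \textup{No:} $U(s)\le U(\one)-1$ for all $s\ne\pm\one$.
\item \textup{Yes:} $U(s^\star)\ge U(\one)+\zeta L$ for some $s^\star$.
\end{itemize}
\end{lemma}

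We take $L$ large, since small instances can be solved directly. Set $r=L^7$ and $N=2L^A$, where $A\ge24$ is a constant integer chosen below. A quantity is \emph{negligible} if it is eventually smaller than every inverse power of $L$. In this appendix, constants may also depend on $\varepsilon$.

\paragraph{Step 1: Representing the variables in the null graph.} Each variable of $U$ will be represented by a ferromagnet in which many sites behave like independent noisy copies of one sign.

\begin{definition}[Layout]
A \emph{layout} in $G$ with constant $m_0>0$ consists of disjoint vertex sets $H_1,\ldots,H_q$, called \emph{hubs}, with three properties.
\begin{enumerate}
\item[(L1)] The edges of $G$ between different hubs are $rL$ vertex-disjoint \emph{links}. Each term $e$ has $r$ links, which join $H_{a_e}$ to $H_{b_e}$.
\item[(L2)] Each of $H_1,H_2$ has $2N$ \emph{free sites}. Free sites are pairwise nonadjacent, lie on no link, and have at most $\Delta-2$ neighbours in their hub.
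\item[(L3)] Call the link endpoints and free sites \emph{ports}. Let $\mu_a$ be the zero-field Ising model with all couplings $\beta$ on the graph induced by $H_a$. Under $\mu_a$, the port spins are within $e^{-L^6}$ in total variation of $(s_au_i)_i$. Here $s_a$ is a uniform sign, the $u_i$ are signs with means $m_i\ge m_0$, and all are independent. All free sites have the same mean $m_i$, and $m_im_j$ has the same value $\bar m$ on all links $ij$.
\end{enumerate}
\end{definition}

\begin{lemma}[Existence of layouts]\label{lem:layout}
Under the assumptions of either theorem, there are constants $m_0,C_3>0$, not depending on $A$, and a randomized polynomial-time algorithm with the following property. With probability $1-o(1)$ it outputs a graph $G$ in the stated family, with $N\le d\le L^{C_3}N$ vertices, together with a layout in $G$.
\end{lemma}

Fix such a layout. By Lemma~\ref{lem:sep}, there is $K_0$ such that two models in $\Theta_d$ within total variation $\varepsilon$ satisfy $\|J-J'\|_2\le K_0$. Choose an integer $K$ with $Km_0^2\zeta\ge2K_0+2$, and put
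\[
\kappa=K/L^4,\qquad \tau=2L^5/N .
\]
Then $\kappa^2rL=K^2$ and $\kappa rL=KL^4$. Choose $A$ with $A\eta>2C_3+10$, so that
\begin{equation}\label{eq:small}
n\tau^2\le4L^{2C_3+10}N^{-\eta}\to0,\qquad \tau\sqrt N\to0 .
\end{equation}

Number the free sites of each of $H_1,H_2$ by $[2N]$. Let $z_i$ be the $i$th free spin of $H_1$ minus the $i$th free spin of $H_2$. For a matching $\pi$ as in Lemma~\ref{lem:match}, define
\[
W(x)=\kappa\sum_{e=1}^L\sigma_e\sum_{\text{links }ij\text{ of }e}x_ix_j,\qquad
V_\pi(x)=-\tau\sum_{ij\in\pi}z_iz_j .
\]
Let $\mu$ be the product of the $\mu_a$ and of uniform spins outside the hubs. Define $\law_{\theta^0}$ and $\law_{\theta^\pi}$ by tilting $\mu$ by $e^W$ and by $e^{W+V_\pi}$. Then $\theta^0\in\Theta(G)$. The term $V_\pi$ adds at most two edges at each free site, so $\theta^\pi\in\Theta_d$ by (L2).

\paragraph{Step 2: The weights of the modes.} Define an idealized law $\mu^*$ as follows. Draw the hidden signs $s=(s_a)$ and the ports exactly as in (L3), and then draw the other spins from their conditional law under $\mu$. Its spin marginal is within $qe^{-L^6}$ of $\mu$. Let $P^*$ and $P^*_\pi$ be $\mu^*$ tilted by $e^W$ and by $e^{W+V_\pi}$.

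Tilting by a function with values in $[e^{-B},e^B]$ multiplies total variation by at most $2e^{2B}$. Here $|W|+|V_\pi|\le5L^5$. Hence the spin marginals of $P^*$ and $P^*_\pi$ are within negligible distance of $\law_{\theta^0}$ and $\law_{\theta^\pi}$.

Given $s$, each link of $e$ contributes the factor $(1+\sigma_es_{a_e}s_{b_e}\bar m\tanh\kappa)\cosh\kappa$. Therefore
\[
P^*(s)\propto e^{\Gamma U(s)},\qquad \Gamma=r\atanh(\bar m\tanh\kappa)\in[cL^3,KL^3].
\]
Under $P^*_\pi$ there is an additional factor $\E_{\mu^*}[e^{V_\pi}\mid s]$, which depends only on $s_1s_2$. If $s_1=s_2$, the $z_i$ have mean zero, and the factor is at least $1$ by Jensen's inequality. If $s_1\ne s_2$, each $z_iz_j$ has mean at least $4m_0^2$, and Hoeffding's lemma bounds the factor by
\[
\exp\{(N/2)(-4m_0^2\tau+8\tau^2)\}\le\exp(-3m_0^2L^5).
\]
The promise on $U$ now gives, for every instance and every $\pi$,
\[
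P_\pi^*(s\ne\pm\one)\le2^q\bigl(e^{-\Gamma}+e^{2KL^4-3m_0^2L^5}\bigr),
\]
which is negligible. For a No instance, $P^*(s\ne\pm\one)\le2^qe^{-\Gamma}$ is negligible too.

Let $Q$ and $Q_\pi$ be the laws of the spins under $P^*$ and $P^*_\pi$, conditional on $s=\pm\one$. We have shown that
\begin{equation}\label{eq:no}
\TV(Q,\law_{\theta^0})\text{ is negligible for No instances,}
\end{equation}
and that $\TV(Q_\pi,\law_{\theta^\pi})$ is always negligible, uniformly in $\pi$.

\paragraph{Step 3: The added couplings are undetectable.} Under $P^*$ given $s=\one$, the pairs of free spins are i.i.d.\ and independent of the other ports, and the $z_i$ have mean zero. Under $P^*_\pi$, their law is tilted by $e^{V_\pi}$. All remaining spins, and a final random global flip, are generated from these pairs in the same way under $Q$ and $Q_\pi$. Lemma~\ref{lem:match}, Eqn.~\eqref{eq:small} and Step 2 therefore give
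\begin{equation}\label{eq:yes}
\TV\bigl(Q^{\otimes n},\E_\pi\law_{\theta^\pi}^{\otimes n}\bigr)=o(1).
\end{equation}

\paragraph{Step 4: Separation from the whole null family.} We show that for a Yes instance, every $\theta^\pi$ lies in $H_1$. Write $P=\law_{\theta^\pi}$. Suppose instead that $P'=\law_{\theta'}$ satisfies $\TV(P,P')<\varepsilon$ for some $\theta'\in\Theta(G)$. Let $W'$ be the part of $\langle\theta',T\rangle$ carried by the links. By the choice of $K_0$ and Cauchy--Schwarz,
\begin{equation}\label{eq:W}
\sup_x|W'(x)-W(x)|\le K_0\sqrt{rL}=K_0L^4 .
\end{equation}

Let $\bar x$ be $x$ with every hub flipped. Let $x^\star$ be $x$ with the hubs having $s^\star_a=-1$ flipped. Spins outside the hubs are left unchanged. Couplings inside one hub, and terms entirely outside the hubs, are invariant under both operations. Every other term, apart from the links, contains exactly one hub spin and changes sign under $x\mapsto\bar x$. Consequently,
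\begin{equation}\label{eq:flip}
\sqrt{P'(x^\star)P'(\bar x^\star)}=e^{W'(x^\star)-W'(x)}\sqrt{P'(x)P'(\bar x)} .
\end{equation}

Under $Q_\pi$, the products $x_ix_j$ on the links are independent, with means $\bar m+O(\kappa)$. Thus $W(x^\star)-W(x)$ has variance at most $4K^2$ and mean
\[
\kappa r\bar m\{U(s^\star)-U(\one)\}+O(K^2)\ge(2K_0+2)L^4-O(K^2).
\]
Let $\mathcal A=\{x:W'(x^\star)-W'(x)\ge L^4\}$. Chebyshev's inequality, Eqn.~\eqref{eq:W} and Step 2 give $P(\mathcal A)=1-o(1)$.

Since $P(\bar x)=P(x)$,
\[
\min\{P'(x),P'(\bar x)\}\ge P(x)-(P-P')_+(x)-(P-P')_+(\bar x).
\]
Now sum~\eqref{eq:flip} over $\mathcal A$. The left side is at most $1$ by Cauchy--Schwarz. The right side is at least $e^{L^4}\{P(\mathcal A)-2\varepsilon\}$, which tends to infinity because $\varepsilon<1/2$. This is a contradiction.

\paragraph{Step 5: Sampling from $Q$.} Let $\nu$ be the spin law under $\mu^*$ given $s=\pm\one$, so that $Q$ is $\nu$ tilted by $e^W$. A zero-field ferromagnetic Ising model on any graph can be sampled within total variation $\delta$ in time polynomial in its size and $1/\delta$ (Jerrum and Sinclair, 1993; Randall and Wilson, 1999).

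Sample each $\mu_a$ with $\delta=N^{-10}$, and flip the hub if its ports have negative sum. Every hub has at least $r$ ports, so under $\mu^*$ the sign of this sum is $s_a$ except with negligible probability. Add uniform spins outside the hubs and apply a random global flip. The result is within $2qN^{-10}$ of $\nu$.

Draw $B=N^5$ such proposals, and select one with probability proportional to $e^W$. To bound the error, first suppose that the proposals $Y_k$ have law exactly $\nu$. Let $w=e^W/\E_\nu e^W$. Hoeffding's lemma and Jensen's inequality give $\E_\nu w^2\le e^{2K^2}$. For any $f$ with values in $[0,1]$,
\[
\left|\frac{\sum_kw(Y_k)f(Y_k)}{\sum_kw(Y_k)}-\frac1B\sum_kw(Y_k)f(Y_k)\right|
\le\left|1-\frac1B\sum_kw(Y_k)\right| .
\]
Taking expectations shows that the selected proposal is within $e^{K^2}/\sqrt B$ of $Q$. Inexact proposals add at most $2qBN^{-10}$. Since $n\le N^2$ by~\eqref{eq:small}, we can sample within $o(1)$ of $Q^{\otimes n}$ in polynomial time, without knowing the answer to the instance.

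\paragraph{Step 6: Conclusion.} Run the test on $G$ and this sample. For a No instance, it rejects with probability at most $\alpha+o(1)$, by~\eqref{eq:no}. For a Yes instance, it rejects with probability at least $\alpha'-o(1)$, by~\eqref{eq:yes} and Step 4. Repetition solves the problem in Lemma~\ref{lem:hard} with bounded error. Hence $\NP\subseteq\mathsf{BPP}$, which implies $\NP=\RP$ (Ko, 1982). \qed

\section{Proofs of main lemmas}\label{app:lemmas}

Throughout this appendix, $t=\tanh\beta$.

\subsection{Proof of Lemma~\ref{lem:var}}

Give a self-avoiding walk the weight $\prod\tanh|J_e|$, the product being over its edges. Let $w_{ij}$ be the total weight of such walks from $i$ to $j$, with $w_{ii}=1$. Choose $c$ so that $\lambda=(D-1)t+2\Delta c<1$. By induction on $k$, the walks of length $k$ from a vertex have total weight at most $2\lambda^k$, and at most $\lambda^k$ if one incident edge of $G$ is forbidden as the first step. The induction uses $D\le2(D-1)$. Thus $\sum_jw_{ij}\le2/(1-\lambda)$.

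We use the recursion of Weitz (2006). Condition on $x_j$ and on any further spins, and let $R_i$ be the half log-odds of an unconditioned spin $x_i$. Delete $i$ and reverse its effect on its neighbours one at a time. This gives
\[
R_i=h_i+\sum_{k\sim i}\atanh(\tanh J_{ik}\tanh R'_k),
\]
where $R'_k$ is the half log-odds of $x_k$ in a model on the graph without $i$, with modified fields. The $k$th summand is $\tanh|J_{ik}|$-Lipschitz in $R_k'$, and equals $J_{ik}x_k$ if $k$ is conditioned. By induction on the number of vertices, flipping $x_j$ changes $R_i$ by at most $(2\beta/t)w_{ij}$.

Each coordinate $T_S$ of $T$ is a product over a set $S$ of at most two sites. For disjoint $S,S'$, change the spins of $S'$ one at a time and couple those of $S$ one at a time. This yields $|\mathrm{Cov}(T_S,T_{S'})|\le C\sum_{i\in S,j\in S'}w_{ij}$. The same bound is trivial if the sets meet. Each site belongs to at most $2\Delta+1$ sets in the support of $\delta$, so summing proves the lemma. \qed

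\subsection{Proof of Lemma~\ref{lem:sep}}

The union of the two interaction graphs has degree at most $2\Delta$. Greedy colouring splits its edges into at most $8\Delta^2$ induced matchings. One of them, $\mathcal M$, carries at least a fraction $1/(8\Delta^2)$ of $\|J-J'\|_2^2$.

Condition on all spins outside $\mathcal M$. Under either model the matched pairs are independent, with cell probabilities at least $c$. A pair's coupling is $\frac14\log\{p_{++}p_{--}/(p_{+-}p_{-+})\}$, a Lipschitz function of these probabilities. The Hellinger affinity of the two laws of a pair $e$ is therefore at most $1-c(J_e-J_e')^2$. Multiplying over $\mathcal M$ and summing over the conditioning gives
\[
1-\TV(\law_\theta,\law_{\theta'})\le\sum_x\sqrt{\law_\theta(x)\law_{\theta'}(x)}\le\exp(-c\|J-J'\|_2^2).
\]
This proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:match}}

Add the edges of $\pi$ one at a time. Given the earlier edges, the next edge $e=ij$ is uniform on a product of two sets of unmatched indices, each of size at least $N/2$. Under the current tilted law, the unmatched variables retain their i.i.d.\ law. Adding $e$ has likelihood ratio $f_e=e^{-\tau z_iz_j}/\E e^{-\tau z_iz_j}$.

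We have $f_e=1+O(\tau)$. Since $z_j$ has mean zero, we also have $\E[f_e\mid\omega_i]=1+O(\tau^2)$, and likewise for $\omega_j$. Hence $\E f_ef_{e'}-1$ is $O(\tau^2)$ if $e=e'$, is $O(\tau^4)$ if they share one endpoint, and is zero otherwise. For $n$ observations, the chi-squared divergence of the mixture over $e$ from the current law is
\[
\E_{e,e'}(\E f_ef_{e'})^n-1\le Cn\left(\frac{\tau^2}{N^2}+\frac{\tau^4}{N}\right).
\]
Its square root bounds the total variation distance. Average over the earlier edges and sum over the $N/2$ steps. \qed

\subsection{Proof of Lemma~\ref{lem:hard}}

We use this consequence of the PCP theorem (Papadimitriou and Yannakakis, 1991; Arora et al., 1998). For some constants $D_0$ and $\zeta_0>0$, given a graph $F$ of maximum degree $D_0$ on $v$ vertices and an integer $k\le v$, it is $\NP$-hard to distinguish independence number below $k$ from independence number at least $k+\zeta_0v$.

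Use variables $s_1,s_2$ and one further variable $s_u$ for each vertex of $F$. Put $y=(1-s_1s_2)/2$ and $y_u=(1-s_1s_u)/2$, and define
\[
f=(2y-1)\sum_uy_u-\sum_{uu'\in F}y_uy_{u'}-ky .
\]
If $y=0$, then $f=0$ at $s=\pm\one$ and $f\le-1$ elsewhere. If $y=1$, the maximum of $f$ is the independence number minus $k$, because deselecting an endpoint of a selected edge does not decrease $f$. Expanding $4f$ without cancellation gives a constant and $L=O(v)$ terms $\pm s_as_b$. Let $U$ be their sum. Then $U(s)-U(\one)=4f$, and all the claims follow. \qed

\subsection{Proof of Lemma~\ref{lem:layout} for the cubic lattice}

\paragraph{Step 1: Distant sites in a planar rectangle.} Let $R$ be large and even. Consider the zero-field model with couplings $\beta>\beta_2$ on a rectangle $\mathcal R\subset\mathbb Z^2$. Mark sites at $\ell_\infty$ distance at least $3R$ from each other and from the boundary. We claim that
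\begin{equation}\label{eq:planar}
\text{the marked spins are within }|\mathcal R|e^{-cR}\text{ in total variation of }(su_i)_i,
\end{equation}
where $s$ is a uniform sign and the $u_i$ are independent signs with a common mean $m=m(R,\beta)\ge c$.

Use the random-cluster representation, in which the open clusters receive independent uniform signs. We rely on its domain Markov property, monotonicity in boundary conditions and planar duality (Grimmett, 2006). Since $\beta>\beta_2$, the dual model is subcritical. Under any boundary condition on a box of radius $k$, a dual-open path from its centre to its boundary therefore has probability at most $e^{-ck}$ (Duminil-Copin et al., 2019, Theorem 1.2).

Let $g_i$ indicate that the marked site $i$ is connected to distance $R/2$. Let $m$ be the probability of this event in the wired box of radius $R$. It is at least the spontaneous magnetization, which is positive. Condition on all edges outside the radius-$R$ box around $i$. By monotonicity, $g_i=1$ has probability at most $m$. With probability at least $1-CRe^{-cR}$, there is an open circuit around $i$ between radii $R/2$ and $R$. Given the outermost such circuit, its interior is wired, and $g_i=1$ has probability at least $m$. The boxes are disjoint, so sequential coupling puts $(g_i)$ within $|\mathcal R|e^{-cR}$ of i.i.d.\ Bernoulli$(m)$ variables.

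Suppose $g_i=g_j=1$ but $i$ and $j$ lie in different clusters. A dual-open cycle, possibly through the outer face, separates the clusters. It crosses a lattice path from $i$ to $j$ that stays $3R$ from the boundary. It either visits the outer face or encloses a cluster of diameter at least $R/2$, so it travels at least $R/5$ from the crossing point. A union bound over that point bounds the probability that any such pair exists by $|\mathcal R|e^{-cR}$.

Outside this event, all sites with $g_i=1$ receive one common sign, and the other marked sites receive independent uniform signs. This proves~\eqref{eq:planar}.

\paragraph{Step 2: Embedding the hubs.} Set $R=2L^8$ and $\ell=\lceil L^6N^{1/3}\rceil$, so that $d\le L^{19}N$. Write lattice points as $(i,j,k)$. Choose intervals $I_1,\ldots,I_q\subset[\ell]$ of length $\lfloor\ell/(2q)\rfloor$ at mutual distance at least $2$. In the $(i,k)$ plane, take the induced path
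\[
\mathcal P:\quad(1,3),\ldots,(\ell,3),(\ell,4),(\ell,5),\ldots,(1,5),(1,6),(1,7),\ldots,
\]
which has at least $\ell^2/3$ vertices. Define
\[
F_a=\{(i,j,k):(i,k)\in\mathcal P,\ j\in I_a\},\qquad B_a=I_a\times[\ell]\times\{1\}.
\]
These $2q$ sets are pairwise nonadjacent, and each induces a planar rectangle. On $F_a$, use the position along $\mathcal P$ and $j$ as coordinates. On $B_a$, use $(i,j)$. Mark the sites whose two coordinates are multiples of $3R$ and which are at least $3R$ from the boundary of their rectangle.

Call $(i,j,2)$ a \emph{connector} of $F_a$ and $B_b$ if $(i,j,3)$ is marked in $F_a$ and $(i,j,1)$ is marked in $B_b$. Connectors are pairwise nonadjacent. Each pair $(a,b)$ has at least $(\ell/(10qR))^2\ge rL$ of them, since $A\ge24$.

Let $H_a$ consist of $F_a$, $B_a$ and $r$ connectors between them. For each term $e$ with $a_e=a$, also put in $H_a$ a fresh set of $r$ connectors of $F_a$ and $B_{b_e}$. Their edges to $B_{b_e}$ are the links of $e$. This gives (L1). Each $F_a$ has at least $c\ell^3/(qR^2)\ge cLN$ marked sites. We can thus choose $2N$ free sites in each of $F_1,F_2$ that touch no chosen connector. They have four neighbours in their hub, which gives (L2).

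\paragraph{Step 3: The law of the ports.} Summing out a connector between $F_a$ and $B_a$ multiplies the weight by a constant times $1+t^2xx'$, where $x,x'$ are its two neighbouring spins. The $r$ connectors therefore tilt the product of the two rectangle laws by a function between $e^{-Cr}$ and $e^{Cr}$. Using the ideal laws in~\eqref{eq:planar} costs at most $Cd\,e^{-cR+Cr}\le e^{-L^7}$.

In the tilted ideal law, the odds that the two hidden signs differ are
\begin{equation}\label{eq:odds}
\left(\frac{1-t^2m^2}{1+t^2m^2}\right)^r\le e^{-cL^7}.
\end{equation}
Given the signs, the other marked sites are unaffected. A link connector is a leaf of the graph induced by $H_a$, so its spin is that of its neighbour times an independent sign of mean $t$. Thus (L3) holds, with mean $m$ at the free sites and $\bar m=tm^2$. \qed

\subsection{Proof of Lemma~\ref{lem:layout} beyond the uniqueness threshold}

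We use the gadget of Sly (2010), in the form proved for the zero-field Ising model by Galanis et al.\ (2016). Suppose $D\ge3$ and $(D-1)\tanh\beta>1$. There are $m\in(0,1)$ and a randomized algorithm that, given $k$, builds in time polynomial in $k$ a graph of maximum degree $D$ with $k$ \emph{terminals} of degree at most $D-1$. With probability $1-o(1)$, the law $\rho$ of the terminal spins, under zero field and couplings $\beta$, satisfies
\begin{equation}\label{eq:gadget}
\rho(y)=w(y)\,\frac{\Pi^+(y)+\Pi^-(y)}2,\qquad \max_y|w(y)-1|=o(1).
\end{equation}
Here $\Pi^\pm$ is the law of $k$ independent signs of mean $\pm m$. The cited result concerns a bipartite antiferromagnet, conditional on each of its two phases. Flipping one side of the bipartition and using $\rho(y)=\rho(-y)$ gives~\eqref{eq:gadget}. The function $w$ is even, and we may assume $1/2\le w\le3/2$.

One gadget has too few terminals and too large an error for (L3). We repair both defects by forming a chain.

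\paragraph{Step 1: The chain.} Take $k=2r+1$, with $r$ left terminals, $r$ right terminals and one output. Let $R=L^7$ and $N'=2N+rL$. A hub is a chain of $(N'+3)R$ copies of the gadget, with the right terminals of each copy matched by edges to the left terminals of the next. Attach a leaf to the outputs of copies $2R,3R,\ldots,(N'+1)R$. Use distinct leaves as link endpoints and free sites, and let $G$ consist of the $q$ hubs and the links.

This graph has maximum degree at most $D$ and at most $L^{C_3}N$ vertices, with $C_3$ independent of $A$. Conditions (L1) and (L2) hold.

\paragraph{Step 2: The chain has one sign.} By~\eqref{eq:gadget}, we may adjoin a hidden sign $\varsigma_j$ to the terminal vector $y_j$ of copy $j$. The joint law is proportional to
\[
\prod_jw(y_j)\Pi^{\varsigma_j}(y_j)\prod_j\exp\bigl(\beta\langle y_j^{\rm right},y_{j+1}^{\rm left}\rangle\bigr).
\]
Replacing $w(y_j)$ and $w(y_{j+1})$ by $1$ changes every probability by a factor of at most $9$. After this replacement, the $r$ edges between these copies can be summed out independently. The remaining weight on either side does not depend on its end sign, by flip symmetry. Hence
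\[
\mathbb P(\varsigma_j\ne\varsigma_{j+1})\le9\left(\frac{1-tm^2}{1+tm^2}\right)^r .
\]
By a union bound, all the signs agree except with probability $e^{-cL^7}$. Their common value is uniform by symmetry.

\paragraph{Step 3: Distant outputs are independent.} Condition on all signs being $+1$, and group the variables as $Y_j=(y_j^{\rm out},y_j^{\rm right},y_{j+1}^{\rm left})$. Away from the ends of the chain, their weight has the form $\prod_j\lambda(Y_j)\tilde w(Y_{j-1},Y_j)$. Here $\lambda$ is a probability law, $1/2\le\tilde w\le3/2$, and neither depends on $j$.

Given $Y_{j-R}$ and $Y_{j+R}$, the intervening variables form a Markov chain in either direction. Each transition density with respect to $\lambda$ is proportional to one factor $\tilde w$ times an average of such factors, so it is at least $1/9$. By coupling, changing the two boundary values changes the law of $Y_j$ by at most $2(8/9)^R$. By translation invariance, all these conditional laws are this close to a single law that does not depend on $j$.

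Sequential coupling now puts the $N'$ selected outputs within $2N'(8/9)^R$ of i.i.d.\ signs with some mean $m'$. The conditional law of an output given all other terminals is a sign of mean $m$ tilted by $w=1+o(1)$. Hence $m'=m+o(1)$. Each leaf equals its output times an independent sign of mean $t$. The total error is $e^{-cL^7}\le e^{-L^6}$, so (L3) holds with all means equal to $tm'$ and $m_0=tm/2$. \qed

\end{document}
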